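\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{\Large Deterministic graph connectivity in $O(\log D+(\log\log n)^2)$ PRAM steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized parallel algorithms find the connected components of a graph in
sublogarithmic time when the components have small diameter. For deterministic
PRAM algorithms with a near-linear number of processors, the best bound has
remained $O(\min\{D,\log n\})$, where $n$ is the number of vertices and $D$ is
the largest diameter of a component.

We give a deterministic algorithm that takes $O(\log D+(\log\log n)^2)$ time on
an Arbitrary CRCW PRAM. For a simple undirected graph with $m$ edges, given by
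adjacency arrays, it performs $O((m+n)\,\alpha(m+n,n))$ work and uses
$O((m+n)^{1+\varepsilon})$ memory for any fixed $\varepsilon>0$. This is the
work bound of the $O(\log n)$-time algorithm of Cole and Vishkin (1991), and it
is linear when $m\ge n\log^* n$. The time is $o(\log n)$ whenever $D=n^{o(1)}$.

If concurrent writes can be combined by both minimum and sum, a variant takes
$O(\log D+\log\log n)$ time on $O(m+n)$ processors. This gives a deterministic
Stream-Sort algorithm with $O(\log D+\log\log n)$ passes, $O(\log n)$ bits of
memory, and streams of linear length.
\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m$ edges, and
put $N=m+n$. Let $D$ be the largest diameter of a component, or $2$ if that is
larger. The connectivity problem asks for a label on each vertex such that two
labels agree exactly when their vertices lie in the same component.

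Passing minimum labels along edges solves the problem in $O(D)$ steps, and tree
merging solves it in $O(\log n)$ steps~\cite{SV}. Burkhardt~\cite{Bur} sought a
deterministic label propagation method that converges quickly, keeps the number
of edges linear, and carries over from the PRAM to streaming models. His
benchmark for the Concurrent Read Concurrent Write (CRCW) PRAM was the algorithm
of Cole and Vishkin~\cite{CV91}. He also pointed to the $O(\log D+\log\log n)$
algorithms~\cite{BDELM,LTZ}, but set them aside, partly because they are
randomized. This leaves a basic question. Can a deterministic PRAM algorithm
turn small diameter into sublogarithmic time without doing more work?

The question is not answered by the derandomizations known for Massively
Parallel Computation (MPC)~\cite{CC,FGG}. They sort the edges in every round,
and sorting takes $\Omega(\log n/\log\log n)$ time on an Arbitrary CRCW PRAM with
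polynomially many processors~\cite{BH}. They also read every edge in every
round, which is too much work. One cannot simply run them on a subset of the
edges, since that may destroy the small diameter.

We answer the question affirmatively. As in~\cite{BDELM}, labels have levels and
may store more neighbors as their levels rise. Three ideas make this efficient
on a deterministic PRAM.

\begin{itemize}
\item The input edges are consumed in small blocks. Within two epochs of the
  algorithm, a block is absorbed into a short neighbor list or its label rises
  in level. All edges are therefore consumed with linear total work, and no
  distance increases.
\item We replace sorting by a weaker operation that collects either all
  neighbors of a label or sufficiently many distinct ones. It takes
  $O(\log\log n)$ time even when the edges are scattered in memory.
\item Each epoch spends $O(\log\log n)$ time on counting and allocation. We match
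  this with as many constant-time doubling steps. A potential function shows
  that the overhead then does not multiply the $\log D$ term.
\end{itemize}

\section{Our contribution}
Our main result, Theorem~\ref{thm:main}, is a deterministic Arbitrary CRCW
algorithm with time $O(\log D+(\log\log n)^2)$ and work $O(N\alpha(N,n))$, where
$\alpha$ is the inverse Ackermann function. It takes adjacency arrays as input
and does not need to know $D$. To our knowledge it is the first deterministic
PRAM algorithm with near-linear work that improves on $O(\min\{D,\log n\})$ time
for general graphs. For polylogarithmic diameter it lowers the time of Cole and
Vishkin from $O(\log n)$ to $O((\log\log n)^2)$ at the same work.
Theorems~\ref{thm:comb} and~\ref{thm:stream} treat the Combining CRCW PRAM and
Stream-Sort. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering\small
\caption{\label{tab}Connectivity bounds, with $N=m+n$. In~\cite{LTZ,CC} the term
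  $\log\log n$ improves to $\log\log_{m/n}n$ on dense graphs. Our PRAM
  algorithms use adjacency arrays and $O(N^{1+\varepsilon})$ memory.}
\begin{tabular}{l|llll}
\toprule
Model & Steps & Cost & Class & Reference\\
\midrule
Arbitrary CRCW & $O(\log n)$ & $O(N\alpha)$ work & deterministic & \cite{CV91,IK}\\
Arbitrary CRCW & $O(\log D+\log\log n)$ & $O(N)$ processors & randomized & \cite{LTZ}\\
MPC & $O(\log D+\log\log n)$ & $O(N)$ words & deterministic & \cite{CC}\\
Stream-Sort & $O(\log n)$ & $O(\log n)$ bits & randomized & \cite{ADRR}\\
\midrule
Arbitrary CRCW & $O(\log D+(\log\log n)^2)$ & $O(N\alpha)$ work & deterministic & Thm.~\ref{thm:main}\\
Min/sum CRCW & $O(\log D+\log\log n)$ & $O(N)$ processors & deterministic & Thm.~\ref{thm:comb}\\
Stream-Sort & $O(\log D+\log\log n)$ & $O(\log n)$ bits & deterministic & Thm.~\ref{thm:stream}\\
\bottomrule
\end{tabular}
\end{table}

The superlinear memory serves only as uninitialized tables for recognizing equal
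keys. Our constants are large, and we make no claim of practicality. We do not
know whether the factor $\alpha$, or the square in $(\log\log n)^2$, can be
removed. Our algorithm differs from Burkhardt's, and we neither use nor settle
his conjecture about its convergence.

Sections~\ref{sec:model} and~\ref{sec:related} cover the models and earlier work.
Section~\ref{sec:core} gives the principal algorithm and proves its convergence.
Section~\ref{sec:pram} implements it on a PRAM, using an initial contraction
constructed in Section~\ref{sec:init}. Sections~\ref{sec:ext}
and~\ref{sec:stream} treat the other models.

\section{\label{sec:model}Computational models}
Vertices are numbered $0,\dots,n-1$. Logarithms are binary, and we write
\[
  \nu=\lceil\log n\rceil,\qquad \lambda=\lceil\log\nu\rceil .
\]
We assume throughout that $n$ exceeds a sufficiently large constant. An edge is
stored as two twin \emph{arcs} $(u,v)$ and $(v,u)$. The arc $(u,v)$ has tail $u$
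and head $v$. In the input, arcs with the same tail are consecutive.

A PRAM has words of $O(\log n)$ bits with the usual arithmetic and bitwise
operations. On an \emph{Arbitrary} CRCW PRAM, one of several simultaneous writes
to a cell succeeds, and our bounds hold whichever it is. A \emph{Combining} CRCW
PRAM instead stores a combination of the written values. For that model we allow
both minimum and sum. Work is the total number of operations. Each of our steps
acts on arrays of known length, so time $T$ and work $W$ give time $O(T+W/p)$ on
$p$ processors.

A Stream-Sort algorithm~\cite{ADRR} has a small working memory. A pass either
sorts the current stream, or reads it in order while writing the next stream.

We use three known tools on the Arbitrary CRCW PRAM.

\paragraph{Counting and allocation.}
Given nonnegative one-word integers $a_1,\dots,a_M$, with $M\le n^{O(1)}$, one can
compute $0=s_0\le s_1\le\dots\le s_M$ with $s_j-s_{j-1}\ge a_j$ and
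$s_M\le2\sum_j a_j$. This takes deterministic $O(\lambda)$ time and $O(M)$ work
by a theorem of Goldberg and Zwick~\cite{GZ}. In particular, sums can be
estimated from above within a factor of two. We can also give request $j$ a
range of $a_j$ cells, in the order of the requests, inside an array of length
$s_M$. Each cell learns its owner by a prefix maximum, in $O(\lambda)$ time and
linear work~\cite{BSV}. We call this \emph{allocation}.

\paragraph{Naming.}
Given $M$ items with keys of $O(\log n)$ bits, we can elect one item for each
distinct key, and tell every item its representative, in $O(1)$ time and $O(M)$
work. Split the keys into $O(1/\varepsilon)$ digits smaller than $N^\varepsilon$.
All items start with name $1$. For each digit in turn, an item writes its index
into the cell addressed by its name and that digit, and reads back its new name.
The table has $O(MN^\varepsilon)$ cells and needs no initialization. Naming items
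and queries together gives constant-time dictionary lookup. In particular, every
arc can find its twin.

\paragraph{Set union.}
With union by rank and path compression, any sequence of unions and at most $M$
finds on $n\le M$ elements costs $O(M\alpha(M,n))$ operations~\cite{TvL}.

\section{\label{sec:related}Related work}
Shiloach and Vishkin~\cite{SV} achieved deterministic $O(\log n)$ time on $O(N)$
processors. Cole and Vishkin~\cite{CV91} reduced the work to $O(N\alpha(N,n))$,
and Iwama and Kambayashi~\cite{IK} simplified their algorithm. We borrow from
Cole and Vishkin the principle of examining only a few edges of each vertex at a
time. With randomization, Gazit~\cite{Gaz} obtained logarithmic time and linear
work. Liu and Tarjan~\cite{LT} analyzed simple deterministic labeling algorithms
on a Combining CRCW PRAM, including one with $O(\min\{D,\log^2n\})$ steps.

Andoni et al.~\cite{ASSWZ} combined truncated neighborhood doubling with leader
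contraction to get $O(\log D\log\log_{m/n}n)$ MPC rounds. Behnezhad et
al.~\cite{BDELM} turned the product into a sum by letting vertices advance
through the levels independently. Our levels, budgets and promotions come from
these two papers. Liu, Tarjan and Zhong~\cite{LTZ} obtained the same bound on a
randomized CRCW PRAM with $O(N)$ processors. Farhadi, Liu and Shi~\cite{FLS} gave
a randomized linear-work algorithm whose time depends on the spectral gap.

Coy and Czumaj~\cite{CC} derandomized the MPC algorithm. Fischer, Giliberti and
Grunau~\cite{FGG} reduced its local computation by choosing leaders from a small
pairwise independent family. Our Lemma~\ref{lem:promote} adapts their argument.
For forests, Balliu et al.~\cite{BLMOU} achieved $O(\log D)$ MPC rounds. All
three rely on constant-round sorting and aggregation.

Our substitute for sorting combines naming a string by its two halves~\cite{KMR}
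with compaction by small moduli~\cite{Rag}. The initial contraction uses
deterministic coin tossing~\cite{CV86,GPS} and Euler tours~\cite{TV}.

\section{\label{sec:core}Principal algorithm}
We first describe the algorithm without reference to a model. It starts from a
forest $F$ on $V$ whose edges belong to $G$. The trees of $F$ are
\emph{clusters}, each named by one of its vertices. A cluster is \emph{open} if
an edge of $G$ leaves it. The other clusters are complete components, and their
vertices output the cluster name. Let $n_0$ be the number of open clusters.

\begin{definition}
A \emph{pile} is an array of arcs, possibly with blank cells, whose tails all lie
in one cluster.
\end{definition}

We assume that the arcs with tails in open clusters are arranged in piles, each
consisting of $\lambda$ \emph{blocks} of $\nu$ cells. The \emph{current block} of
a pile is its first block that has not been discarded, and the arcs in it are
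\emph{current}.

Each open cluster $v$ has a label $l(v)$, initially its own name. A label is
\emph{live} if some cluster has it. The tail label and head label of an arc are
the labels of the clusters containing its ends. All arcs of a pile have the same
tail label at all times. We also keep a list of \emph{links}, which are unordered
pairs of live labels. It is initially empty. Two labels are \emph{adjacent} if a
link joins them, or a current arc joins them in either direction.

Every label has a \emph{level}, initially $0$. Let $X_i$ be the set of live
labels of level $i$. A label $x\in X_i$ has \emph{budget} $b(x)=b_i=2^{e_i}$, where
\[
  e_0=5\lambda,\qquad e_{i+1}=e_i+\lfloor e_i/120\rfloor .
\]
Write $x\to y$ if $x$ and $y$ have the same level and there is either a link
$\{x,y\}$ or a current arc with tail label $x$ and head label $y$. Let $B(x,r)$
be the set of labels reachable from $x$ in at most $r$ such moves.

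\begin{definition}
A \emph{$b$-sample} of a set $S$ is a subset with at least $\min\{b,|S|\}$
elements.
\end{definition}

No randomness is implied by this term. A $b$-sample of a $b$-sample of $S$ is a
$b$-sample of $S$. A union of $b$-samples of several sets is a $b$-sample of
their union.

Fix an integer $\Delta\ge8$ and put $\theta=2^\Delta$. We repeat the epoch in
Algorithm~\ref{alg} until it stops. Levels, labels and adjacency in lines 1--6
refer to the start of the epoch. Lemma~\ref{lem:promote} will show that line~4 is
always possible.

\begin{algorithm}[t]
\caption{\label{alg}One epoch}
\begin{enumerate}\itemsep2pt
\item For all live $x$, let $A(x)$ be a $b(x)$-sample of $B(x,1)$.
\item Repeat $\Delta$ times: simultaneously for all live $x$, replace $A(x)$ by a
  $b(x)$-sample of $A(x)\cup\bigcup_{y\in A(x)}A(y)$. Then put
  $A^+(x)=A(x)\cup\{x\}$.
\item Declare some labels \emph{full}, including all $x$ with $|A(x)|\ge b(x)$
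  and no $x$ with $|A(x)|<b(x)/2$.
\item For each $i$, choose $Y_i\subseteq X_i$ with $|Y_i|\le10|X_i|/\sqrt{b_i}$
  that meets $A^+(x)$ for every full $x\in X_i$.
\item For all $i$ and all $x\in X_i$, apply the first case that holds.
  \begin{enumerate}
  \item If a label of level above $i$ is adjacent to a member of $A^+(x)$, let
    $g(x)$ be such a label of maximum level.
  \item If $x$ is full, let $g(x)$ be a member of $Y_i\cap A^+(x)$.
  \item Otherwise $x$ is \emph{settled}. Put $g(x)=x$ and add the links
    $\{x,y\}$ for $y\in A(x)$.
  \end{enumerate}
\item Discard the current block of a pile if its tail label is settled and all
  head labels in the block have the same level as the tail label.
\item Raise the level of every member of every $Y_i$ by one. Replace each $l(v)$
  by $g(l(v))$ and each link $\{x,y\}$ by $\{g(x),g(y)\}$.
\item If all piles are empty, let $\mu(x)$ be the least label within two links of
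  $x$. If $\mu$ agrees at the two ends of every link, stop and output
  $\mu(l(v))$ on each open cluster $v$.
\end{enumerate}
\end{algorithm}

\begin{claim}\label{clm:settled}
If $x$ is settled then $A(x)=B(x,\theta)$. Otherwise the level of $g(x)$ after
the epoch exceeds the level of $x$ before it.
\end{claim}

\begin{proof}
Suppose every $A(x)$ is a $b(x)$-sample of $B(x,r)$ before a repetition of
line~2. The union formed for $x$ lies in $B(x,2r)$. If $|A(x)|\ge b(x)$, the
union is at least that large. Otherwise $A(x)=B(x,r)$, and the union consists of
$b(x)$-samples of sets that cover $B(x,2r)$. In both cases the new $A(x)$ is a
$b(x)$-sample of $B(x,2r)$. So line~2 ends with a sample of $B(x,\theta)$. A
settled label is not full, so its sample is the whole set. The second statement
follows from cases (a) and (b) and line~7.
\end{proof}

\begin{lemma}\label{lem:correct}
The end labels of every discarded arc are equal or linked. If the algorithm
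stops, its output is correct.
\end{lemma}

\begin{proof}
When an arc is discarded, its tail label $x$ is settled and its head label is in
$B(x,1)\subseteq A(x)$. Line~5 links them, and line~7 preserves this in all later
epochs. So on stopping, the two ends of every edge have the same output.
Conversely, by induction, each link joins two vertices of one component of $G$,
and $l(v)$ lies in the component of $v$. Thus every vertex outputs a vertex of its
own component.
\end{proof}

We analyze the first $\nu$ epochs. Lemma~\ref{lem:converge} shows that there are
no others.

\begin{lemma}\label{lem:levels}
Let $n_i$ be the number of labels that attain level $i$ during the first $\nu$
epochs. Then $n_ib_i^{30}\le n_0b_0^{30}$. In these epochs no level exceeds some
$L=O(\lambda)$, and
\[
  \sum_{x\ \mathrm{live}} b(x)^{30}=O(n_0\nu^{151}).
\]
\end{lemma}

\begin{proof}
Line~4 and $b_i\ge\nu^5$ give $n_{i+1}\le10\nu n_i/\sqrt{b_i}\le n_ib_i^{-1/4}$.
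Also $b_{i+1}^{30}\le b_i^{30+1/4}$, so the first statement follows by induction.
An attained level therefore has $e_i\le e_0+\nu/30$. Since
$e_{i+1}\ge(1+1/240)e_i$, it has $i=O(\lambda)$. The sum is at most
$(L+1)n_0b_0^{30}$, and $b_0\le(2\nu)^5$.
\end{proof}

The next lemma is the reason that the input can be read with linear work.

\begin{lemma}\label{lem:empty}
All piles are empty after $2(\lambda+L)$ epochs.
\end{lemma}

\begin{proof}
We show that in any two consecutive epochs a nonempty pile discards a block or
the level of its tail label rises. Suppose neither happens. By
Claim~\ref{clm:settled} its tail label $x$, of level $i$, is settled in both
epochs. In the first epoch every current head label is adjacent to $x$. Those
below level $i$ fall into case (a), so afterwards all head labels in the block
have level at least $i$. In the second epoch none has level above $i$, since $x$
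is settled. Line~6 then discards the block, a contradiction. There can be at most
$\lambda$ discards and $L$ rises.
\end{proof}

\begin{lemma}\label{lem:converge}
The algorithm stops within $2\log(D+1)/\Delta+O(\lambda)<\nu$ epochs.
\end{lemma}

\begin{proof}
Consider the time when the piles become empty, and two open clusters $u,v$ in one
component. By Lemma~\ref{lem:correct} there is a walk $W$ from $l(u)$ to $l(v)$
with at most $D+1$ entries, in which consecutive entries are equal or linked.
Give an entry of level $i$ the weight $\theta^{-i}$, and let $\Phi(W)$ be the
total weight. We show that after one epoch either $l(u)$ and $l(v)$ are within
two links, or they are joined by a walk $W'$ with
\begin{equation}\label{eq:phi}
  \Phi(W')\le\frac{12}{\theta}\,\Phi(W).
\end{equation}

Split $W$ into maximal runs of equal level. A run with at most $\theta$ entries
is one \emph{piece}. Cut each longer run into pieces with between $\theta/2$ and
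$\theta$ entries. We replace each piece by a walk from the $g$-image of its first
entry to that of its last entry. These walks concatenate to form $W'$.

If a piece has no settled entry, apply $g$ to all its entries. By
Claim~\ref{clm:settled} its weight falls by a factor of at least $\theta$.

Now let a piece of level $i$ run from $y$ to $z$ and contain a settled entry $x$.
Then $y,z\in B(x,\theta)=A(x)$, so we may replace the piece by
$g(y),g(x),g(z)$. This has weight at most $3\theta^{-i}$. If the piece has at
least $\theta/2$ entries, that is at most $6/\theta$ times its old weight. If it
has fewer, it is a whole run. If this run is all of $W$, the ends are now within
two links. Otherwise some entry of $W$ lies next to the run. Its level is not
$i$, and it is not above $i$ because $x$ is settled. So its weight is at least
$\theta^{1-i}$, and we charge $3\theta^{-i}$ to it. Each entry is charged at most
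twice, for at most $6/\theta$ times its weight in total. This
proves~\eqref{eq:phi}.

Since $\theta\ge256$, the factor in~\eqref{eq:phi} is at most $\theta^{-1/2}$.
The potential starts at most at $D+1$ and is never below $\theta^{-L}$. Hence
after $2L+2\log(D+1)/\Delta+O(1)$ more epochs, $l(u)$ and $l(v)$ are within two
links. They remain so, because line~7 does not increase distances. Once this
holds for all pairs, $\mu$ is constant on each component and the algorithm stops.
The total number of epochs is at most $\nu/4+O(\lambda)<\nu$.
\end{proof}

\section{\label{sec:pram}PRAM algorithm}
In this section the machine is an Arbitrary CRCW PRAM, and budgets satisfy
$\nu^5\le b\le n^{O(1)}$. A $b$-sample is stored in an array of $b^8$ cells, with
blanks and repetitions allowed.

\begin{lemma}[Compression]\label{lem:compress}
Let an array of $M$ cells hold a set $S$ of $O(\nu)$-bit numbers, with blanks and
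repetitions. A $b$-sample of $S$ can be computed in $O(1)$ time and
$O(Mb^4+b^8)$ work.
\end{lemma}

\begin{proof}
Clear a $b^4\times b^4$ table. Write each number $z$ into cell $(p,z\bmod p)$ for
every $1\le p\le b^4$. Fix any $\min\{b,|S|\}$ elements of $S$. Their pairwise
differences have $O(b^2\nu)$ prime divisors altogether, fewer than the number of
primes up to $b^4$. For some $p$ they therefore have distinct residues. Whichever
writes succeed, row $p$ contains at least that many distinct elements.
\end{proof}

Compression needs $b^4$ processors at each input cell. A scattered edge has far
fewer, so we need a second operation.

\begin{lemma}[Gathering]\label{lem:gather}
Let an array of $M$ cells hold pairs $(x,z)$ in arbitrary order, where $x$ is a
live label and $z$ has $O(\nu)$ bits. Let $S_x$ be the set of numbers paired with
$x$. We can compute a $b(x)$-sample of $S_x$ for all $x$ in $O(\lambda)$ time and
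$O(M\nu+\sum_x b(x)^{21})$ work.
\end{lemma}

\begin{proof}
Allocate $O(b^{21})$ cells to each $x$, where $b=b(x)$, and consider one label.
Build a balanced binary tree on the bit positions of $z$. It has $O(\nu)$ nodes
and depth $O(\lambda)$. For a node $t$, let $z_t$ be the corresponding substring
of $z$, and let $S_{x,t}=\{z_t:z\in S_x\}$. Working upwards, we try to give each
pair a name smaller than $b^8$ for $z_t$. At a leaf the name is the bit itself.

At an internal node, clear a $b^8\times b^8$ array. Every pair that has names at
both children writes its whole number $z$, as a \emph{witness}, into the cell
addressed by these two names. Compress the set of occupied addresses. Each
retained address is assigned one of its positions in the compressed table, and
the pairs that used this address read that position as their name. Other pairs
get no name. Keep the witnesses at the retained addresses. A node costs $O(1)$
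time, $O(1)$ work per pair, and $O(b^{20})$ further work. Nodes at equal depth
are handled together.

If $|S_{x,t}|\le b$, the same bound holds at every descendant of $t$. Then no
compression in this subtree loses an address. By induction all pairs have names
at $t$, and two names agree exactly when the substrings agree. So if $|S_x|\le b$,
the witnesses kept at the root are all of $S_x$.

Otherwise take a lowest node $t$ with $|S_{x,t}|>b$. The names at its children
distinguish all substrings, so more than $b$ addresses are occupied at $t$. At
least $b$ are retained, and their witnesses are distinct. In either case the
witnesses kept at all nodes together form a $b$-sample of $S_x$. One more
compression stores it in $b^8$ cells.
\end{proof}

\begin{lemma}[Promotion]\label{lem:promote}
The set $Y_i$ of line~4 exists, and can be found in $O(\lambda)$ time and
$O(|X_i|b_i^{30})$ work.
\end{lemma}

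\begin{proof}
Write $b=b_i$ and assume $X_i$ is nonempty. A \emph{seed} is a triple $(p,a,a')$,
where $p$ is a prime in $(b^5/2,b^5]$ and $0\le a,a'<p$. It marks $z\in X_i$ if
$(az+a')\bmod p<p/\sqrt b$. It \emph{misses} a full $x$ if it marks no member of
$A(x)$. Its cost is the number of marked labels plus the number of missed labels.
These labels together meet $A^+(x)$ for every full $x$.

Choose $p$ uniformly, and then $a,a'$ uniformly. Given $p$, each label is marked
with a probability $q\in[b^{-1/2},2b^{-1/2}]$. For a full $x$, fix $b/2$ distinct
members of $A(x)$. There are at least $b^4$ choices of $p$, and at most
$b^2\nu\le b^3$ of them divide a difference of two of these members. For any
other $p$ their marks are pairwise independent. Chebyshev's inequality then
bounds the probability of a miss by $2/(bq)\le2/\sqrt b$. The expected cost is
thus at most $(4/\sqrt b+1/b)|X_i|\le5|X_i|/\sqrt b$.

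There are at most $b^{15}$ seeds. Identify the primes by parallel trial division,
evaluate every seed on every list, and estimate each cost within a factor of two.
Find a seed of least estimate by comparing all pairs. Its cost is at most
$10|X_i|/\sqrt b$.
\end{proof}

\begin{lemma}\label{lem:run}
Suppose $n_0\le n/\nu^{160}$ and there are $O(N/(\lambda\nu))$ piles. With
$\Delta=\lambda$, the principal algorithm takes $O(\log D+\lambda^2)$ time and
$O(N)$ work.
\end{lemma}

\begin{proof}
At the start of an epoch, use allocation to list the live labels of each level
and to give each $x$ a range of $O(b(x)^{30})$ cells and processors.

For line~1, first consider the current arcs whose end labels have equal level.
Use naming to elect one of them for each ordered pair of end labels. Mark the
piles containing an elected arc. For each $x$, gather a $b(x)$-sample of the
indices of the marked piles with tail label $x$. The processors of $x$ then read
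the current blocks of the sampled piles. Either they see every elected arc with
tail label $x$, or they see at least $b(x)$ of them. These arcs have distinct
head labels, which therefore form a $b(x)$-sample of all such head labels.
Gather the equal-level neighbors along links directly. Finally add $x$ and
compress the union.

This costs $O(1)$ work per current cell and $O(\nu)$ work per pile, which is
$O(N/\lambda)$, apart from the work charged to labels and links.

Each repetition of line~2 compresses $O(b^{16})$ cells per label in $O(1)$ time.
For line~3, remove repetitions by comparing all pairs of cells, estimate $|A(x)|$
from above within a factor of two, and declare $x$ full if the estimate is at
least $b(x)$. Line~4 is Lemma~\ref{lem:promote}.

For line~5, give each label one cell per level. Every link and current arc writes
each of its end labels into the appropriate cell of the other. In $O(L)$ time
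each label finds a highest neighbor. Repeating this over the members of $A^+(x)$
decides case (a). Lines 6 and 7 take constant time.

Line~8 takes a minimum over linked labels twice. To do this, insert all pairs
consisting of a label $x$ and a binary prefix of one of its candidates into a
dictionary. A candidate is least exactly when none of its prefixes ending in $1$
has a sibling prefix ending in $0$. This costs $O(1)$ time and $O(\nu)$ work per
candidate.

An epoch thus takes $O(\lambda)$ time, and Lemma~\ref{lem:converge} gives the time
bound. By Lemma~\ref{lem:empty} the piles take part in $O(\lambda)$ epochs, for
$O(N)$ work in total. By Lemma~\ref{lem:levels}, $O(n_0\nu^{152})$ links are ever
created. All other work is $O(n_0\nu^{153})$ per epoch, and $O(n)$ overall.
\end{proof}

The next section proves that the hypothesis can be met.

\begin{lemma}\label{lem:init}
In $O(\lambda^2)$ time and $O(N\alpha(N,n))$ work we can compute a forest with at
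most $n/\nu^{160}$ open clusters, tell every vertex its cluster, and arrange the
arcs of the open clusters in $O(N/(\lambda\nu))$ piles of $\lambda\nu$ cells.
\end{lemma}

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$, the connected components of a simple undirected
graph given by adjacency arrays can be found deterministically on an Arbitrary
CRCW PRAM in $O(\log D+(\log\log n)^2)$ time, with $O(N\alpha(N,n))$ work and
$O(N^{1+\varepsilon})$ memory.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:correct}, \ref{lem:run} and~\ref{lem:init}. Naming is
applied to $O(N)$ items at a time, so its table has $O(N^{1+\varepsilon})$ cells.
The size of all other arrays is bounded by the work.
\end{proof}

\section{\label{sec:init}Initial contraction}
Call $F$ an \emph{$s$-forest} if each open cluster has at least $s$ vertices.
Computing a forest includes telling each vertex its cluster. We first obtain a
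very small $s$ using set union, which is the only source of the factor $\alpha$.
We then enlarge $s$ twice with linear work.

\begin{lemma}[Pairing]\label{lem:pair}
Let an array of $M$ cells hold nodes, each with at most one pointer to another
node. In $O(\lambda)$ time and $O(M+\lambda)$ work we can select pointers that form
rooted trees of height at most two, so that every node with a pointer belongs to
a tree with at least two nodes. On a directed cycle the trees consist of two or
three consecutive nodes.
\end{lemma}

\begin{proof}
Color each node by its index. Recolor a node by the lowest bit position at which
its color differs from that of its target, together with its own bit there. A
node without a pointer uses position $0$. The ends of every pointer still have
different colors, and two such steps leave $O(\lambda)$ colors. The bit position
is found from a table for $\lceil\nu/2\rceil$-bit numbers, built once with $o(n)$
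work.

Group the nodes by color. To do so, count the colors sequentially in each stretch
of $\lambda$ cells, and allocate these $O(M+\lambda)$ requests in order of color.
Now process the colors in turn. Each unmatched node of the current color whose
target is unmatched writes to that target, and the successful writer is matched
to it. At the end, every unmatched node with a pointer has a matched target.
Select the matching pointers and the pointers of the unmatched nodes. The root of
each nontrivial tree is the target of its matching pointer.
\end{proof}

We keep arcs in circular lists, initially one for each tail vertex. To
\emph{splice} along an edge, exchange the successors of its two arcs. If they are
in different lists, this joins the lists. Splices along distinct edges change
distinct cells. So splicing simultaneously along edges that form a forest on the
lists produces one circular list for each tree.

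\begin{lemma}\label{lem:tiny}
For $2\le s\le\lambda$, an $s$-forest can be computed in $O(\lambda s^2\log^2s)$
time and $O(N\alpha(N,n))$ work.
\end{lemma}

\begin{proof}
Each cluster has a set-union tree and a circular list of arcs, and is
\emph{active}, \emph{big} or \emph{closed}. Initially all vertices are active
singletons. We run phases $i=0,\dots,\lceil\log s\rceil-1$. At the start of phase
$i$, every active cluster has rank $i$ and at least $2^i$ vertices, and every
set-union tree has height at most $i$.

In a phase, one process per active cluster scans its list. For each arc it walks
from the head to the root. If this is its own root, it compresses the path and
deletes the arc. Otherwise it points to the other cluster and stops. If its list
is empty, the cluster becomes closed. If it has deleted $s^2$ arcs, it stops and
becomes big. Since $G$ is simple, a big cluster has at least $s$ vertices. Only
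its own process changes a tree, and these changes cannot lengthen another
process's walk.

Apply Lemma~\ref{lem:pair} to the clusters with pointers and their targets. Each
target elects one of the clusters pointing to it to supply its array cell. Add
the selected edges to $F$ and splice along them. Both arcs of such an edge are
still present, since only internal arcs are deleted. In each selected tree,
attach the other set-union roots directly to the root of its root cluster. A big
cluster has no pointer, so it can only be the root cluster, and then the merged
cluster is big. Otherwise at least two clusters of rank $i$ merge into an active
cluster of rank $i+1$. The invariants hold, and the last phase leaves an
$s$-forest.

A scan has $O(s^2\log s)$ elementary steps. After each step, use allocation to
drop the processes that have stopped. This gives the time bound and keeps the
work proportional to the number of steps performed. Walks that end at another
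root, together with pairing, cost $O(n(i+1)/2^i+\lambda)$ in phase $i$, which sums
to $O(n)$. There are at most $2m$ other walks. They are finds with path
compression in trees built entirely by union by rank, so they cost
$O(N\alpha(N,n))$. Finally, go through the phases in reverse and let each former
root copy the cluster name from its parent. This takes $O(n)$ work.
\end{proof}

\begin{lemma}\label{lem:piles}
Given a $K$-forest with $2\le K\le\nu^{O(1)}$, the arcs of its open clusters can
be arranged in $O(N/K)$ piles of $K$ cells, in $O(\lambda\log K)$ time and $O(N)$
work.
\end{lemma}

\begin{proof}
One pass over the edges identifies the open clusters. Start from the original
lists and splice along $F$. Each open cluster now has one circular list of at
least $K$ arcs. Partition these lists into segments, initially single arcs. In
each of $\lceil\log K\rceil$ rounds, every segment that is not a whole list points
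to its successor. Apply Lemma~\ref{lem:pair}, concatenate each group of segments,
and compact the array of segments by allocation.

After $j$ rounds every segment has at least $\min\{2^j,K\}$ arcs. The work
therefore decreases geometrically, and $O(N/K)$ segments remain. A group has at
most three members, so it computes its length in constant time. Going through the
rounds in reverse gives each arc its position in its final segment. Allocate
$\lceil r/K\rceil$ piles to a segment of length $r$ and copy the arcs.
\end{proof}

\begin{lemma}\label{lem:grow}
Given a $k^2$-forest with $2\le k=O(\lambda)$, a $2^k$-forest can be computed in
$O(k\lambda)$ time and $O(N)$ work.
\end{lemma}

\begin{proof}
Call the given open clusters \emph{units}. There are at most $n/k^2$ of them. Use
Lemma~\ref{lem:piles} to form $O(N/k)$ piles of $k$ cells. Give each unit rank
$0$. We merge clusters so that a cluster of rank $i$ contains at least $2^i$
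units. Each unit records its present cluster.

In a round, each nonempty pile whose cluster has rank below $k$ examines its
first remaining cell. It discards the cell if it is blank or holds an internal
arc. Otherwise it \emph{presents} the arc. Each cluster of rank below $k$ finds a
neighbor of highest rank along the presented arcs, in either direction. It points
to that neighbor if the neighbor's rank is at least its own.

Apply Lemma~\ref{lem:pair} to the pointers between equal ranks. Keep the selected
pointers and all pointers to higher ranks. They form a forest of height $O(k)$.
Merge each of its trees and add the corresponding edges to $F$. The new rank is
the rank of the root, plus one if a selected equal-rank pointer enters the root.
The bound on the number of units is preserved, and no rank exceeds $k$. Every
cluster that had a pointer is merged with a cluster of at least its own rank, and
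ends up in a cluster of strictly higher rank.

Suppose a pile presents an arc and the rank at its tail does not rise. Then the
head had lower rank, and it pointed to a cluster of at least the tail's rank. In
the next round the arc is internal or the tail cluster has a pointer. So in any
two rounds, a pile that is still being examined discards a cell or sees its rank
rise. After $4k$ rounds every pile is empty or belongs to a cluster of rank $k$.
Arcs leaving a cluster are never discarded, so every open cluster has rank $k$.

A round costs $O(1)$ work per pile. It costs $O(k)$ work per unit to clear and
scan a table indexed by rank, and to walk to the new root. With pairing, this is
$O(N/k+\lambda)$ work and $O(\lambda)$ time per round.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $k_2=160\lambda$ and $k_1=\lceil2\log k_2\rceil$. Compute a $k_1^2$-forest by
Lemma~\ref{lem:tiny}, in time $\lambda(\log\lambda)^{O(1)}$. Apply
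Lemma~\ref{lem:grow} with $k_1$ to get a $k_2^2$-forest, and then with $k_2$.
Every open cluster now has at least $2^{160\lambda}\ge\nu^{160}$ vertices. Finish
with Lemma~\ref{lem:piles} for $K=\lambda\nu$.
\end{proof}

\section{\label{sec:ext}Extending to other models}
The term $\lambda^2$ arises from $O(\lambda)$ rounds that each spend $O(\lambda)$
time organizing data. Combining writes reduce this to constant time per round.

\begin{theorem}\label{thm:comb}
On a Combining CRCW PRAM with both minimum and sum, the connected components of a
simple undirected graph given by adjacency arrays can be found deterministically
in $O(\log D+\log\log n)$ time, using $O(N)$ processors and
$O(N^{1+\varepsilon})$ memory for any fixed $\varepsilon>0$. At any time only
$O(N)$ memory cells hold values that are still needed.
\end{theorem}

\begin{proof}
Minimum writes simulate arbitrary writes. We first replace Lemma~\ref{lem:pair}.
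Compute the same $O(\lambda)$ colors, and use sum writes to count the pointers for
each ordered pair of colors. For a random set $Q$ of colors, a pointer leads from
outside $Q$ into $Q$ with probability $1/4$. Try all $2^{O(\lambda)}=\nu^{O(1)}$
sets in parallel. In constant time this selects at least a quarter of the
pointers, and the selected pointers form disjoint stars.

Starting from singletons, let each open cluster choose an outgoing edge, and
merge the selected stars. After $O(\lambda)$ constant-time rounds, at most
$n/\nu^{160}$ open clusters remain. Splice along the resulting forest and use the
same selection to concatenate segments, with every arc updating its position in
each round. After $O(\lambda)$ more rounds there are $O(N/\nu^{160})$ segments.
One allocation, in $O(\lambda)$ time, produces the piles required by
Lemma~\ref{lem:run}.

Now run the principal algorithm with $\Delta=8$. Exact prefix sums take constant
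time and $O(\nu)$ processors per cell. Each cell adds its value to all dyadic
intervals containing it, and each prefix is the sum of $O(\nu)$ such intervals.
For allocation, an owner writes its name to the dyadic intervals partitioning its
range, and each cell inspects the intervals containing it.

Gathering also takes constant time and $O(\nu)$ processors per pair. Remove equal
pairs by naming. For each label and each binary prefix, count the numbers having
that prefix. Every number obtains its rank in $S_x$ as a sum of $O(\nu)$ counts,
and the first $b(x)$ numbers are kept. Highest neighbors are found by combining
writes.

Every other part of an epoch already takes constant time. The piles need
$O(N/\lambda)$ processors, and the labels and links need $O(n_0\nu^{154})=O(n)$.
Lemmas~\ref{lem:correct} and~\ref{lem:converge} give correctness and the time
bound. The naming table has $O(N)$ entries in use at once, and all other arrays
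in use have total size $O(N)$.
\end{proof}

\section{\label{sec:stream}Stream-Sort algorithm}

\begin{theorem}\label{thm:stream}
The connected components of a simple undirected graph on vertices $0,\dots,n-1$,
whose edges arrive in arbitrary order, can be found deterministically in
Stream-Sort with $O(\log D+\log\log n)$ passes, $O(\log n)$ bits of memory, and
streams of $O(N)$ words.
\end{theorem}

\begin{proof}
Emit both arcs of each edge and sort them to obtain adjacency arrays. Then
simulate the algorithm of Theorem~\ref{thm:comb}. The stream holds one record of
$O(1)$ words for each processor and each memory cell in use. The records of a
temporary table are dropped when the algorithm has finished with it.

To simulate a read, sort the requests together with the cells by address, placing
each cell before its requests. One scan copies the values. To simulate a write,
sort the requests and cells by address and combine the requests for each address
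in one scan. Each scan holds $O(1)$ words, so a PRAM step takes $O(1)$ passes.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ADRR} G.~Aggarwal, M.~Datar, S.~Rajagopalan, and M.~Ruhl. On the streaming model augmented with a sorting primitive. \emph{FOCS}, 2004.
\bibitem{ASSWZ} A.~Andoni, Z.~Song, C.~Stein, Z.~Wang, and P.~Zhong. Parallel graph connectivity in log diameter rounds. \emph{FOCS}, 2018. arXiv:1805.03055.
\bibitem{BLMOU} A.~Balliu, R.~Latypov, Y.~Maus, D.~Olivetti, and J.~Uitto. Optimal deterministic massively parallel connectivity on forests. \emph{SODA}, 2023. arXiv:2211.03530.
\bibitem{BH} P.~Beame and J.~H{\aa}stad. Optimal bounds for decision problems on the CRCW PRAM. \emph{J. ACM}, 36, 1989.
\bibitem{BDELM} S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}acki, and V.~Mirrokni. Near-optimal massively parallel graph connectivity. \emph{FOCS}, 2019. arXiv:1910.05385.
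\bibitem{BSV} O.~Berkman, B.~Schieber, and U.~Vishkin. Optimal doubly logarithmic parallel algorithms based on finding all nearest smaller values. \emph{J. Algorithms}, 14, 1993.
\bibitem{Bur} P.~Burkhardt. Graph connectivity in log steps using label propagation. arXiv:1808.06705, 2018, revised 2021.
\bibitem{CV86} R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control}, 70, 1986.
\bibitem{CV91} R.~Cole and U.~Vishkin. Approximate parallel scheduling. II. Applications to logarithmic-time optimal parallel graph algorithms. \emph{Information and Computation}, 92, 1991.
\bibitem{CC} S.~Coy and A.~Czumaj. Deterministic massively parallel connectivity. \emph{STOC}, 2022. arXiv:2108.04102.
\bibitem{FLS} A.~Farhadi, S.~C. Liu, and E.~Shi. Connected components in linear work and near-optimal time. \emph{SPAA}, 2024.
\bibitem{FGG} M.~Fischer, J.~Giliberti, and C.~Grunau. Improved deterministic connectivity in massively parallel computation. \emph{DISC}, 2022. arXiv:2206.01568.
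\bibitem{Gaz} H.~Gazit. An optimal randomized parallel algorithm for finding connected components in a graph. \emph{SIAM J. Comput.}, 20, 1991.
\bibitem{GPS} A.~V. Goldberg, S.~A. Plotkin, and G.~E. Shannon. Parallel symmetry-breaking in sparse graphs. \emph{SIAM J. Discrete Math.}, 1, 1988.
\bibitem{GZ} T.~Goldberg and U.~Zwick. Optimal deterministic approximate parallel prefix sums and their applications. \emph{Israel Symposium on Theory of Computing and Systems}, 1995.
\bibitem{IK} K.~Iwama and Y.~Kambayashi. A simpler parallel algorithm for graph connectivity. \emph{J. Algorithms}, 16, 1994.
\bibitem{KMR} R.~M. Karp, R.~E. Miller, and A.~L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. \emph{STOC}, 1972.
\bibitem{LT} S.~C. Liu and R.~E. Tarjan. Simple concurrent connected components algorithms. arXiv:1812.06177, revised 2020.
\bibitem{LTZ} S.~C. Liu, R.~E. Tarjan, and P.~Zhong. Connected components on a PRAM in log diameter time. \emph{SPAA}, 2020. arXiv:2003.00614.
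\bibitem{Rag} P.~Ragde. The parallel simplicity of compaction and chaining. \emph{J. Algorithms}, 14, 1993.
\bibitem{SV} Y.~Shiloach and U.~Vishkin. An $O(\log n)$ parallel connectivity algorithm. \emph{J. Algorithms}, 3, 1982.
\bibitem{TvL} R.~E. Tarjan and J.~van Leeuwen. Worst-case analysis of set union algorithms. \emph{J. ACM}, 31, 1984.
\bibitem{TV} R.~E. Tarjan and U.~Vishkin. An efficient parallel biconnectivity algorithm. \emph{SIAM J. Comput.}, 14, 1985.
\end{thebibliography}

\end{document}
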